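\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{A Short Regret Proof for Distributed Private Online Learning over Data Center Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data centers that learn from social data can cooperate by exchanging noisy parameters with their neighbors. Li et al.\ (2016) proposed a sparse online algorithm of this kind. Their main theorem is an explicit regret inequality, from which they conclude that the regret is $O(\sqrt T)$. The inequality is false as printed, and the conclusion fails on disconnected networks, which their assumptions allow. We prove a corrected $O(\sqrt T)$ bound for the same algorithm on every network with a spectral gap. The proof expands one squared distance and telescopes it, with no conjugate functions and no consensus lemma. The printed inequality follows once $T$ exceeds an explicit threshold. We also show that the privacy guarantee needs a one-line change of the algorithm, which the same regret proof covers.
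\end{abstract}

\section{Introduction}
The data of a social network arrive continuously at many data centers. They are dispersed, high-dimensional and sensitive. Li et al.\ \cite{li} address these three difficulties with one algorithm, in which $m$ centers average their parameters with their neighbors, threshold them, and add noise to every message. Their main result \cite[Theorem 2]{li} states that the regret after $T$ rounds satisfies
\begin{equation}\label{printed}
\Reg\le R\sqrt{(L+\lambda)mTL}+\frac{2\sqrt2\,m^2nTL}{\epsilon}\Big(\sqrt T-\frac12\Big),
\end{equation}
and they conclude that it is $O(\sqrt T)$. Here $n$ is the dimension, $R$ the diameter of the comparison set, $L$ the gradient bound, $\lambda$ the sparsity parameter and $\epsilon$ the privacy parameter. Their proof averages over the noise, so we read \eqref{printed} as a bound on $\E\Reg$.

This statement cannot be proved in full, because it is false (Section V). Its derivation loses a factor $m$ and treats subgradients at the local parameters as subgradients at their average. Moreover, the last term of \eqref{printed} has order $T^{3/2}$, so \eqref{printed} would not give square-root regret. We therefore prove a corrected theorem, and recover \eqref{printed} under explicit conditions.

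Distributed subgradient methods were analyzed in \cite{no,daw}, and their online version by Yan et al.\ \cite{yan}. See \cite{wan} for later work and nearly optimal rates. The complete regret proofs that we know have two parts. One bounds the regret of the network average. The other, a consensus lemma, bounds the distance of the nodes from that average, usually by unrolling the iteration and summing a geometric series. Our proof dispenses with the second part. It applies Zinkevich's telescoping argument \cite{zink} to the mean squared distance from \emph{all} nodes to the comparator. If the nodes disagree by $d$, the extra loss is linear in $d$, while averaging lowers this potential by a multiple of $d^2$. The net cost is bounded whatever $d$ is.

The ingredients have precedents. The decrease of variance under averaging is the Lyapunov argument of Nedi\'c et al.\ \cite{noot}. For smooth offline problems with symmetric weights, \cite{yly,zy} treat the stacked iterates as one gradient descent on a penalized objective, and \cite{zy} telescopes the stacked distance. Potentials that contain a consensus error are also common in smooth decentralized optimization.

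Sparsity is obtained by soft thresholding, as in \cite{xiao}, and we bound its cost as Wang et al.\ \cite{wang} do. Privacy rests on the Laplace mechanism \cite{dmns}. The change needed to make it work here, evaluating gradients only at perturbed parameters, is already used in \cite{hmv,lz}.

This paper has three results: 1) a short, self-contained proof of $O(\sqrt T)$ regret for the algorithm of \cite{li}; 2) conditions under which \eqref{printed} holds exactly as printed, with examples showing that conditions are needed; 3) a repair of the privacy guarantee that leaves the regret bound unchanged.

Section II sets up the model, and Section III treats the noise and privacy. Section IV contains the regret proof. The counterexamples are in Section V, and Section VI concludes.

\section{System Model}
A state of the network is a tuple $x=(x^1,\dots,x^m)$ of vectors in $\mathbb R^n$. For tuples we use
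\[
\ip xy=\frac1m\sum_i\ip{x^i}{y^i},\quad \|x\|^2=\ip xx,\quad \bar x=\frac1m\sum_ix^i .
\]
A vector $v\in\mathbb R^n$ is identified with the constant tuple $(v,\dots,v)$, which has the same norm. The map $J:x\mapsto\bar x$ is then the orthogonal projection onto the constant tuples.

\subsection{Communication Graph}
Communication replaces $x$ by $Ax$, where $(Ax)^i=\sum_ja_{ij}x^j$.

\textbf{Assumption 1.} The matrix $A$ is doubly stochastic, and its positive entries are at least $\eta>0$.

Thus $A$ fixes constant tuples, preserves means, and does not increase norms. With the operator norm $\rho=\|A-J\|$,
\begin{equation}\label{mix}
\|Ax-\bar x\|=\|(A-J)(x-\bar x)\|\le\rho\|x-\bar x\|.
\end{equation}
The network has a \emph{spectral gap} if $\rho<1$.

In \cite{li}, each node is described as including its own parameter in its average, so that $a_{ii}>0$. In that case a spectral gap is the same as connectivity. A strongly connected graph gives $\rho^2\le1-\eta/(2m^2)$ \cite[Lemma 5]{noot}. Otherwise, double stochasticity splits the nodes into two groups with no weight between them, and Example 3 below gives linear regret.

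\subsection{Sparse Online Learning}
Node $i$ meets the loss $f_t^i$ in round $t$. The losses are inputs, fixed before the run, and $\nabla f_t^i$ denotes a fixed measurable choice of subgradient.

\textbf{Assumption 2.}
\begin{itemize}
\item[(1)] The comparison set $W\subset\mathbb R^n$ is closed and convex, has diameter $R\in(0,\infty)$, and contains the starting point $0$.
\item[(2)] Every $f_t^i$ is convex on $\mathbb R^n$.
\item[(3)] Every subgradient has Euclidean norm at most $L$.
\end{itemize}
This spells out two things that \cite{li} uses tacitly. The comparator has norm at most $R$, and the subgradient bound holds at the iterates, which are never projected onto $W$. We write $L_1$ for a bound on the $\ell_1$-norms of the subgradients. The value $L_1=\sqrt nL$ is always valid, and the computation in \cite{li} takes $L_1=L$.

For a step size $\alpha>0$ and $\lambda\ge0$, let $S(v)$ minimize $\frac12\|v-w\|^2+\alpha\lambda\|w\|_1$ over $w\in\mathbb R^n$. Its coordinates are $\operatorname{sign}(v[k])\,(|v[k]|-\alpha\lambda)_+$. Hence $S(0)=0$ and
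\begin{equation}\label{soft}
\|S(v)-S(v')\|\le\|v-v'\|,\quad \|S(v)-v\|_\infty\le\alpha\lambda .
\end{equation}

\subsection{Differential Privacy}
\textbf{Definition 1.} An algorithm is $\epsilon$-differentially private if replacing one loss $f_t^i$ changes the probability of any event concerning the broadcasts by a factor of at most $e^\epsilon$.

\subsection{Private Distributed Online Learning Algorithm}
Theorem 2 of \cite{li} uses the regularizer $\frac12\|w\|^2$, and its proof uses a constant step size. With these choices the algorithm is as follows.

\textbf{Algorithm 1.} Start from $\theta_1=\tilde\theta_1=0$. In round $t$, put $p_t=\theta_t$ and compute
\begin{align*}
w_t^i&=S(p_t^i), & g_t^i&=\nabla f_t^i(w_t^i),\\
\theta_{t+1}&=A\tilde\theta_t-\alpha g_t, & \tilde\theta_{t+1}&=\theta_{t+1}+\delta_t,
\end{align*}
where $\delta_t$ is noise. Node $i$ predicts with $w_t^i$ and broadcasts $\tilde\theta_{t+1}^i$.

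\textbf{Algorithm 1$'$} is the same, except that $p_t=\tilde\theta_t$.

\section{Privacy Analysis}
\subsection{Adding Noise}
As in \cite{li}, all noise coordinates are independent, with density $e^{-|z|/\mu}/(2\mu)$ and $\mu=2\alpha\sqrt nL/\epsilon$. Put
\[
\kappa=2\sqrt2\,n/\epsilon,\quad\text{so that}\quad \E\|\delta_t\|^2=2n\mu^2=(\alpha\kappa L)^2 .
\]
The regret proof needs only the following fact about the noise.

\textbf{Lemma 1.} In both algorithms, $p_1=0$ and
\begin{equation}\label{rec}
p_{t+1}=Ap_t-\alpha g_t+\xi_t,
\end{equation}
where $\xi_t$ is independent of $(p_t,g_t)$, has mean zero, and satisfies $\E\|\xi_t\|^2\le(\alpha\kappa L)^2$.

\begin{proof}
In Algorithm 1, $\xi_t=A\delta_{t-1}$ with $\delta_0=0$. In Algorithm 1$'$, $\xi_t=\delta_t$. In either case the $\xi_t$ are independent, and $(p_t,g_t)$ is a function of $\xi_1,\dots,\xi_{t-1}$.
\end{proof}

\subsection{Guaranteeing $\epsilon$-Differential Privacy}
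Theorem 1 of \cite{li} asserts that Algorithm 1 is $\epsilon$-differentially private. However, one data point can influence later gradients through the unperturbed $\theta_t$.

For instance, take $m=n=\alpha=L=1$, $\lambda=0$, $T=2$ and $f_2(w)=|w|$. If $f_1(w)=-w$, then $\theta_2=1$ and $\theta_3=\tilde\theta_2-1$. If $f_1(w)=w$, then $\theta_2=-1$ and $\theta_3=\tilde\theta_2+1$. The two densities of $(\tilde\theta_2,\tilde\theta_3)$ are continuous, and their ratio at $(1,0)$ is $e^{4/\mu}=e^{2\epsilon}$. So Definition 1 fails. The modified algorithm has no such hidden state.

\textbf{Theorem 1.} Under Assumption 2, Algorithm 1$'$ is $\epsilon$-differentially private.

\begin{proof}
The joint density of the broadcasts is
\[
\prod_{t,i}(2\mu)^{-n}\exp\big(-\|\tilde\theta_{t+1}^i-(A\tilde\theta_t)^i+\alpha g_t^i\|_1/\mu\big),
\]
where $g_t^i=\nabla f_t^i(S(\tilde\theta_t^i))$. For fixed broadcasts, replacing one loss changes only one $g_t^i$, by at most $2\sqrt nL$ in $\ell_1$-norm. The density changes by a factor of at most $e^{2\alpha\sqrt nL/\mu}=e^\epsilon$.
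\end{proof}

\section{Utility Analysis}
Throughout this section Assumptions 1 and 2 hold, and every statement applies to both algorithms. We use the regret of \cite{li}, which is measured at the average parameter.

\textbf{Definition 2.} Let $u$ minimize $\sum_{t,i}f_t^i$ over $W$. The regret is $\Reg=m\sum_{t=1}^Tr_t$, where
\[
r_t=\frac1m\sum_i\big(f_t^i(\bar w_t)-f_t^i(u)\big).
\]

The whole argument is an inequality for a single round. For $\rho<1$, define $K>0$ by
\[
K^2=\frac{5L^2}{1-\rho}+2\lambda L_1+\kappa^2L^2 .
\]

\textbf{Lemma 2.} If $\rho<1$, then for every $t$,
\[
2\alpha\,\E r_t\le\E\|p_t-u\|^2-\E\|p_{t+1}-u\|^2+\alpha^2K^2 .
\]

\begin{proof}
Drop the index $t$ and put $d=\|p-\bar p\|$. The constant tuple nearest to $w$ is $\bar w$, so \eqref{soft} gives $\|w-\bar w\|\le\|w-S(\bar p)\|\le d$. Since the losses are $L$-Lipschitz and convex,
\begin{align}
r&\le Ld+\ip g{w-u}\notag\\
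&=Ld+\ip g{w-p}+\ip g{p-\bar p}+\ip g{\bar p-u}\notag\\
&\le 2Ld+\alpha\lambda L_1+\ip g{\bar p-u}.\label{loss}
\end{align}
Both $p-\bar p$ and $Ap-\bar p$ have mean zero, so they are orthogonal to $\bar p-u$. With \eqref{mix} this gives
\begin{align}
&\|Ap-\alpha g-u\|^2\notag\\
&=\|\bar p-u\|^2-2\alpha\ip g{\bar p-u}+\|Ap-\bar p-\alpha g\|^2\notag\\
&\le\|p-u\|^2-d^2-2\alpha\ip g{\bar p-u}+(\rho d+\alpha L)^2.\label{dist}
\end{align}
Add $2\alpha$ times \eqref{loss} to \eqref{dist}. The inner products cancel, and the terms containing $d$ are
\[
(\rho d+\alpha L)^2+4\alpha Ld-d^2\le\frac{5\alpha^2L^2}{1-\rho}.
\]
Here we used $(\rho d+\alpha L)^2\le\rho d^2+\frac{\alpha^2L^2}{1-\rho}$ (convexity of the square) and $4\alpha Ld\le(1-\rho)d^2+\frac{4\alpha^2L^2}{1-\rho}$. Now take expectations and use Lemma 1, by which
\[
\E\|p_{t+1}-u\|^2\le\E\|Ap-\alpha g-u\|^2+(\alpha\kappa L)^2.\qedhere
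\]
\end{proof}

\textbf{Theorem 2.} If $\rho<1$, then for every $\alpha>0$,
\begin{equation}\label{anystep}
\E\Reg\le\frac m2\Big(\frac{\|u\|^2}{\alpha}+\alpha TK^2\Big).
\end{equation}
In particular, $\alpha=R/(K\sqrt T)$ gives $\E\Reg\le mRK\sqrt T$, and so
\begin{equation}\label{main}
\E\Reg\le mR\sqrt{\Big(\frac{5L^2}{1-\rho}+2\lambda L_1\Big)T}+\frac{2\sqrt2\,mnRL}{\epsilon}\sqrt T .
\end{equation}

\begin{proof}
Sum Lemma 2 over $t$ and use $p_1=0$ to get \eqref{anystep}. Then use $\|u\|\le R$ and $\sqrt{a+b}\le\sqrt a+\sqrt b$.
\end{proof}

We make three observations. 1) The privacy term has order $\sqrt T$, against $T^{3/2}$ in \eqref{printed}. 2) The step size chosen in \cite{li},
\begin{equation}\label{theirstep}
\alpha=\frac{\|u\|}{2\sqrt{(L+\lambda)mTL}},
\end{equation}
also gives $O(\sqrt T)$ regret, by \eqref{anystep}. (If $u=0$, the iterates stay at $0$ and the regret is zero.) 3) Lemma 2 concerns one round only, so the theorem holds for any prescribed sequence of doubly stochastic matrices with $\|A_t-J\|\le\rho<1$.

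We now return to the printed inequality.

\textbf{Proposition 1.} Inequality \eqref{printed} holds for $\E\Reg$ in each of the following cases:
\begin{itemize}
\item[(a)] $\rho<1$, $\alpha=R/(K\sqrt T)$ and $T\ge2RK/(\kappa mL)$;
\item[(b)] $\alpha$ is given by \eqref{theirstep}, $\epsilon\le n/2$ and $R\le m$;
\item[(c)] $\alpha\le R/(2LT(1+\kappa))$ and $\epsilon R\le mn\sqrt T$.
\end{itemize}

\begin{proof}
The last term of \eqref{printed} is at least $\frac12\kappa m^2LT^{3/2}$. Case (a) follows from Theorem 2.

For any $A$, Lemma 1 and \eqref{soft} give $\E\|\bar w_t\|\le\E\|p_t\|\le(t-1)\alpha L(1+\kappa)$. Since $r_t\le L(R+\|\bar w_t\|)$,
\[
\E\Reg\le\tfrac12mLTB,\qquad B=2R+\alpha LT(1+\kappa).
\]
It suffices to check that $B\le\kappa m\sqrt T$. In case (b) we have $\kappa\ge5$ and $\alpha LT\le R\sqrt T/2$, so $B\le R\sqrt T(5+\kappa)/2\le\kappa m\sqrt T$. In case (c), $B\le\frac52R\le2\sqrt2R\le\kappa m\sqrt T$.
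\end{proof}

Cases (b) and (c) need no connectivity, but they hold only because the last term of \eqref{printed} is so large. The guarantee that the algorithm learns is Theorem 2.

\section{Counterexamples}
We give three examples. The first refutes \eqref{printed} numerically. The second shows that the factor $m$ in \eqref{main} is necessary, and the third that connectivity is necessary. All satisfy Assumptions 1 and 2 with $L_1=L$. They apply to both algorithms and to any step sizes chosen from the problem parameters and $\|u\|$, constant or not. In the last two, $W$ is the ball of diameter $R$ centered at $0$, and we take $\|u\|=R/2$.

\textbf{Example 1.} Let $T=n=\epsilon=1$, $m=8$, $W=[0,100]$ and $L=\lambda=1/100$. Give every node the hinge loss $(1-w/100)_+$. All nodes start at $0$, so $\Reg=8$. The right side of \eqref{printed} is $4+0.64\sqrt2<5$.

\textbf{Example 2.} This is the standard random-sign lower bound; see \cite{wan} for lower bounds on networks. Let $f_t^i(w)=Ls_t\,w[1]$ with independent uniform signs $s_t$, and put $Z=\sum_ts_t$. Since $\bar w_t$ is independent of $s_t$, the regret averaged over signs and noise is $\frac12mLR\,\E|Z|$. By H\"older's inequality,
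\[
\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt{T/3}.
\]
So some fixed sequence of signs gives
\[
\E\Reg\ge mLR\sqrt{T/12}.
\]
If $m>12(1+\lambda/L)$, this exceeds the first term of \eqref{printed} by a positive multiple of $R$. The second term does not depend on $R$. Hence, for every $A$, $T$, $n$ and $\epsilon$, inequality \eqref{printed} fails when $R$ is large.

\textbf{Example 3.} Suppose the nodes form two groups, each of size at least $k\ge1$, with no weight between them. Put
\[
h_0(w)=\tfrac12\big|w[1]+R/2\big|,\qquad h_1(w)=\big|w[1]-R/2\big|.
\]
For $b,c\in\{0,1\}$, define an instance as follows. In every round, $k$ fixed nodes of the first group have loss $Lh_b$, $k$ fixed nodes of the second group have loss $Lh_c$, and all other nodes have loss zero.

The optimal first coordinate $u_{bc}$ is $-R/2$ if $b=c=0$, and $R/2$ otherwise. If $z_{bc}$ denotes $\bar w_t[1]$, the regret in round $t$ is at least $\frac12kL|z_{bc}-u_{bc}|$.

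Run the four instances with the same noise. The states of the first group do not depend on $c$, and those of the second do not depend on $b$. Therefore
\[
z_{00}+z_{11}-z_{01}-z_{10}=0 .
\]
The same combination of the $u_{bc}$ equals $-R$, so $\sum_{b,c}|z_{bc}-u_{bc}|\ge R$ in every round. One of the four instances thus has
\[
\E\Reg\ge kLRT/8 .
\]

For $A=I$ and even $m$, this is $mLRT/16$. It contradicts \eqref{printed} once $mT\ge1024(1+\lambda/L)$ and $\epsilon R\ge91\,mn\sqrt T$, because the first term of \eqref{printed} is then at most $mLRT/32$ and the second is less than $mLRT/32$. So under Assumptions 1 and 2 alone, the condition on $\epsilon R$ in Proposition 1(c) is sharp up to a constant factor.

\section{Conclusion}
The regret inequality of \cite{li} is false in general, but the square-root regret that it was meant to express holds whenever the network has a spectral gap. One squared distance accounts for the gradient steps, the thresholding, the noise and the disagreement between data centers. If each node thresholds its broadcast parameter, the same bound holds together with $\epsilon$-differential privacy. We have not tried to optimize the dependence on $n$, $\epsilon$ or $\rho$.

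\begin{thebibliography}{14}
\bibitem{li} C. Li, P. Zhou, Y. Zhou, K. Bian, T. Jiang, and S. Rahardja, ``Distributed private online learning for social big data computing over data center networks,'' arXiv:1602.06489, 2016.
\bibitem{no} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 1, pp. 48--61, 2009.
\bibitem{daw} J. C. Duchi, A. Agarwal, and M. J. Wainwright, ``Dual averaging for distributed optimization: Convergence analysis and network scaling,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 3, pp. 592--606, 2012.
\bibitem{yan} F. Yan, S. Sundaram, S. V. N. Vishwanathan, and Y. Qi, ``Distributed autonomous online learning: Regrets and intrinsic privacy-preserving properties,'' arXiv:1006.4039, 2010.
\bibitem{wan} Y. Wan, T. Wei, B. Xue, M. Song, and L. Zhang, ``Optimal and efficient algorithms for decentralized online convex optimization,'' arXiv:2402.09173, 2024.
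\bibitem{zink} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003, pp. 928--936.
\bibitem{noot} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' arXiv:0711.4179, 2007.
\bibitem{yly} K. Yuan, Q. Ling, and W. Yin, ``On the convergence of decentralized gradient descent,'' arXiv:1310.7063, 2013.
\bibitem{zy} J. Zeng and W. Yin, ``On nonconvex decentralized gradient descent,'' arXiv:1608.05766, 2016.
\bibitem{xiao} L. Xiao, ``Dual averaging methods for regularized stochastic learning and online optimization,'' \emph{J. Mach. Learn. Res.}, vol. 11, pp. 2543--2596, 2010.
\bibitem{wang} D. Wang, P. Wu, P. Zhao, and S. C. H. Hoi, ``A framework of sparse online learning and its applications,'' arXiv:1507.07146, 2015.
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006, pp. 265--284.
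\bibitem{hmv} Z. Huang, S. Mitra, and N. Vaidya, ``Differentially private distributed optimization,'' in \emph{Proc. ICDCN}, 2015.
\bibitem{lz} C. Li, P. Zhou, et al., ``Differentially private distributed online learning,'' arXiv:1505.06556, 2015.
\end{thebibliography}

\end{document}
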